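# Robust Regression Beyond Linear Models: Sharp Label Complexity for General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels are needed to match the adversarial risk of the best measurable predictor, for every attack norm. The features are an $L$-Lipschitz image of a Gaussian vector, their distribution is known, and the labels are arbitrary. The answer is governed by the largest dimension $d_{\rm euc}$ of a subspace on which the attack norm is nearly Euclidean. For attacks of strength $r$ and a wide range of sample sizes $n$, the best guaranteed ratio to the optimal adversarial risk is, in the worst case, of order
$$1+\frac{L^2}{r^2}\cdot\frac{\log d_{\rm euc}}{\log n}.$$
For $\ell_\infty$ attacks on $d$ dependent features, a constant ratio therefore costs only $(\log d)^{\Theta(L^2/r^2)}$ labels. We also show that, for each Gaussian feature distribution and each norm, the unrestricted problem is at most polynomially harder than robust linear regression.

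## 1 Introduction

Small adversarial changes to an input can ruin the predictions of an accurate model (Szegedy et al., 2014). In linear regression, the best achievable adversarial risk is by now well understood. Euclidean attacks were treated by Javanmard et al. (2020) and Xing et al. (2021). Dohmatob and Scetbon (2023) determined it, up to absolute constants, for every attack norm and every Gaussian covariance.

Their theory concerns linear models and a known linear ground truth, and it leaves nonlinear models and learning from data open. We remove both restrictions.

**Question 1.** *If nothing is known about how the label depends on the features, how many labels does it take to be nearly as robust as the best possible model? How does this depend on the attack norm?*

Without an adversary, no finite number of labels suffices. With one, a good model must vary slowly, and covering the data by attack balls gives a bound which is typically exponential in the dimension. The true answer is far smaller.

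**Summary of Contributions.**

- *A count of robust models.* For any norm, the metric entropy of all robust models is bounded by a power of the metric entropy of robust *linear* models (Theorem 1). The ambient and latent dimensions do not appear.
- *A sharp tradeoff between labels and robustness.* The count yields a learner for arbitrary labels (Theorem 2). A matching lower bound holds for every norm, and the worst-case label complexity is $d_{\rm euc}^{\Theta(L^2/r^2)}$ (Theorem 3).
- *Reduction to the linear theory.* For each Gaussian design, the label complexity is polynomial in that of robust linear regression (Theorem 4).
- *The value of unlabelled data.* For $\ell_\infty$ attacks, withholding the feature distribution raises the cost from polylogarithmic to at least $d^{1-o(1)}$ (Theorem 5).

These results concern the number of labels. No claim is made about running time.

**Related works.** The closest learning results are for Euclidean attacks. Lange and Vasilyan (2025) robustly learn halfspaces. Lange et al. (2026) handle all classifiers with small boundary volume under Gaussian data, in time $d^{\tilde O(K^2/\epsilon^4)}$, where $K$ controls the boundary volume. Those algorithms are efficient, but they do not address general norms or give sample sizes below a power of $d$.

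Distribution-free robust learning (Montasser et al., 2019; Hanneke and Shaeiri, 2026) treats classes of finite VC dimension. Nonparametric adversarial rates (see Peng and Yang, 2026) assume a smooth ground truth and deteriorate with the dimension. Smooth generators of Gaussian noise were used by Fawzi et al. (2018) to prove limits on robustness. Carmon et al. (2019) and Attias et al. (2022) showed benefits of unlabelled data in other settings.

For the $\ell_\infty$ norm and *independent* coordinates, entropy bounds follow from junta theorems (Friedgut, 1998; Austin, 2016; Bouyrie, 2017); see also Eskenazis et al. (2022) for bounded polynomials on the cube. Those arguments rely on the product structure, which is absent here.

Several ingredients of our proofs are borrowed. Measuring a function by the size of its set of gradients comes from Chatterjee and Dembo (2016) and Eldan (2018). Splitting a Gaussian into blocks is standard (O'Donnell, 2014), as is sketching sets of small Gaussian width (Klartag and Mendelson, 2005). Learning from a cover goes back to Benedek and Itai (1991), and fitting a robust model to pseudo-labels appears in Carmon et al. (2019).

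## 2 Problem Formulation

**Notations.** The attack norm on $\mathbb R^d$ is $\|\cdot\|$. Its dual is $\|\cdot\|_\star$, with unit ball $B_\star$. We write $|\cdot|$ for the Euclidean norm, $\|w\|_\Sigma=|\Sigma^{1/2}w|$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for a random variable $Z$. The letter $g$ denotes a standard Gaussian vector. The constants $c,C>0$, and those hidden in $\asymp$ and $\Theta$, are absolute and may change between occurrences.

### 2.1 Data Distribution

We consider data of the form
$$
\begin{aligned}
&\textbf{(Features)}\quad x=\Phi(z),\quad z\sim N(0,I_D),\quad \|\Phi(z)-\Phi(z')\|\le L|z-z'|,\\
&\textbf{(Label)}\quad y\text{ has any conditional law given }x,\text{ with }\mathbb E y^2<\infty .
\end{aligned}\tag{1}
$$
The latent dimension $D$ is arbitrary. This model includes:

- every Gaussian $N(0,\Sigma)$, with $\Phi=\Sigma^{1/2}$ and $L=\max_{w\in B_\star}\|w\|_\Sigma$;
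- every strongly log-concave law (Caffarelli, 2000);
- the output of any Lipschitz generative network.

For $\ell_\infty$ attacks, (1) only asks that each feature, taken separately, be an $L$-Lipschitz function of a common Gaussian vector.

### 2.2 Risks and Label Complexity

**Definition 1 (Risks).** For a Borel model $f:\mathbb R^d\to\mathbb R$ and $r>0$, set
$$E(f,r):=\mathbb E\sup_{\|v\|\le r}(f(x+v)-y)^2,\qquad E_{opt}(r):=\inf_f E(f,r).$$

A learner receives $n$ independent copies of $(x,y)$. Except in Section 5.3, it knows the feature distribution, as it would with unlimited unlabelled data. It may use any generator $\Phi$ of that distribution, but it does not observe $z$.

**Definition 2 (Label complexity).** A learner *achieves ratio* $Q\ge1$ if, for every law of the label, its output satisfies $E(\hat f,r)\le Q\,E_{opt}(r)$ with probability at least $2/3$. Let $Q(n,r)$ be the infimum of the ratios achievable with $n$ labels. Let $n_{opt}(r)$ be the least $n$ for which ratio $10$ is achievable.

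## 3 Analysis of Robust Models

### 3.1 A Proxy for Robustness

Let $J_z$ be the Jacobian of $\Phi$ at $z$, set to zero on the null set where it does not exist. Define
$$T_z:=J_z^\top B_\star\subseteq\mathbb R^D .$$
This set consists of the latent gradients of the linear models $x\mapsto w^\top x$ with $\|w\|_\star\le1$. It lies in the Euclidean ball of radius $L$.

Let $\mathcal S$ be the class of mean-zero functions $G$ in the Gaussian Sobolev space $H^1$ such that
$$\nabla G(z)\in s(z)\,T_z\ \text{ a.e.,}\qquad\text{for some measurable } s\ge0\text{ with }\|s\|_2\le1.$$
If $G=\sum_{l\ge1}G_l$ is the Hermite expansion of $G\in\mathcal S$, then
$$\sum_l l\,\|G_l\|_2^2=\mathbb E|\nabla G|^2\le L^2.\tag{2}$$

**Lemma 1.** *Let $\rho=\sqrt{E(f,r)}<\infty$. There are $\mu\in\mathbb R$ and $G\in\mathcal S$, depending on $z$ only through $x$, such that $\|y-\mu-(4\rho/r)G\|_2\le\rho$.*

### 3.2 Counting Robust Models

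Let $\mathcal N(T,\delta)$ be the least number of open Euclidean balls of radius $\delta$, centred in $T$, that cover $T$. Define the *linear entropy*
$$h(\delta):=\sup_z\log \mathcal N(T_z,\delta).$$
For Gaussian features, this is the metric entropy of $B_\star$ in the norm $\|\cdot\|_\Sigma$.

**Theorem 1.** *Let $k\ge1$ be an integer and $\delta=L/\sqrt k$. Every subset of $\mathcal S$ whose members are at mutual $L^2$-distance at least $15\delta$ has at most $e^{H_k}$ elements, where*
$$H_k:=\big(Ck^5(1+h(\delta))\big)^k .$$

Truncating the Hermite expansion at degree $k$ would give an entropy of order $D^k$. Theorem 1 replaces $D$ by the linear entropy.

The obstacle is that no fixed low-dimensional subspace need contain the gradients of the functions in $\mathcal S$. We split the latent vector into many independent blocks, on each of which a smoothed function is nearly affine. We then replace the blocks, one at a time, by random low-dimensional sketches. Each replacement has to preserve only the lengths of gradients. For a given value of the other blocks, these are close to multiples of a single set of small Gaussian width, common to the whole class.

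## 4 Characterizing the Label Complexity of Robustness

### 4.1 Learning Guarantees

**Theorem 2.** *Assume (1). Let $k\ge1$ be an integer, $r>0$ and $\alpha\in(0,1)$.*

*(A) (**Arbitrary labels**) With $n\ge C^k(H_k+\log(1/\alpha))$ labels, a learner guarantees, with probability at least $1-\alpha$,*
$$E(\hat f,r)\le\Big(3.11+\frac{140L}{r\sqrt k}\Big)^2E_{opt}(r).$$
*In particular, $k=\lceil(2800L/r)^2\rceil$ gives ratio $10$.*

*(B) (**Bounded labels**) Suppose that labels and models take values in $\mathcal Y$, where $\mathcal Y=[-1,1]$ or $\{\pm1\}$. Let $\epsilon,\eta\in(0,1)$ and $\sqrt k\ge1920L/(\epsilon\eta r)$. With $n\ge C\epsilon^{-2}(H_k+\log(1/(\epsilon\alpha)))$ labels, a learner guarantees, with probability at least $1-\alpha$,*
$$E(\hat f,(1-\eta)r)\le E_{opt}(r)+\epsilon .$$

Part (B) removes the multiplicative loss at the price of a tolerance in the radius, in the sense of Ashtiani et al. (2023). For $\mathcal Y=\{\pm1\}$, the risk $E(f,r)$ is four times the robust misclassification probability, so (B) covers binary classification.

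### 4.2 Main Result

**Definition 3.** The *Euclidean dimension* $d_{\rm euc}$ of the attack norm is the largest $m$ for which a linear map $A:\mathbb R^m\to\mathbb R^d$ satisfies $|u|/2\le\|Au\|\le|u|$ for all $u$.

Fix the norm and $L$. Let $Q^*(n,r)$ and $n^*(r)$ be the suprema of $Q(n,r)$ and $n_{opt}(r)$ over all feature distributions of the form (1).

**Theorem 3.** *For every attack norm, every $r>0$ and every integer $k\ge1$, the following hold.*

*(A) (**Upper bound**) If $n\ge(Ck^6d_{\rm euc})^k$, then $Q^*(n,r)\le\big(3.11+140L/(r\sqrt k)\big)^2$.*

*(B) (**Lower bound**) If $n\le\frac18\binom{d_{\rm euc}+k}{k}$, then $Q^*(n,r)\ge L^2/(100kr^2)$. This holds already for Gaussian features and noiseless labels.*

*(C) (**Tradeoff**) If $d_{\rm euc}\ge C$ and $d_{\rm euc}^5\le n\le\exp(\sqrt{d_{\rm euc}})$, then*
$$Q^*(n,r)\asymp1+\frac{L^2}{r^2}\cdot\frac{\log d_{\rm euc}}{\log n}.$$
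*Moreover, $n^*(r)=d_{\rm euc}^{\,\Theta(L^2/r^2)}$ whenever $C\le L/r\le d_{\rm euc}^{1/4}$.*

Thus, up to the constant in the exponent, the hardest feature distribution for any norm is a Gaussian on its largest nearly Euclidean subspace.

## 5 Some Consequences

### 5.1 Classical Attack Norms

The Euclidean dimensions of the classical norms are known (Figiel et al., 1977). Inserting them into Theorem 3 gives Table 1.

| Attack norm | Order of $d_{\rm euc}$ | Order of $\log n^*(r)$ |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | $d$ | $(L/r)^2\log d$ |
| $\ell_p$, fixed $2<p<\infty$ | $d^{2/p}$ | $(L/r)^2\,p^{-1}\log d$ |
| $\ell_\infty$ | $\log d$ | $(L/r)^2\log\log d$ |

*Table 1. Worst-case label complexity as $d\to\infty$, for fixed $L/r\ge C$. In the second row, the constants in $d_{\rm euc}$ depend on $p$.*

By Dvoretzky's theorem, $d_{\rm euc}\ge c\log d$ for every norm. In this worst-case sense, $\ell_\infty$ attacks therefore require the fewest labels.

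### 5.2 Gaussian Features: Reduction to Linear Regression

Fix any covariance $\Sigma$ and any norm. Define $n_{lin}(r)$ like $n_{opt}(r)$, but require success only for the model of Dohmatob and Scetbon (2023), in which $y$ equals $w_0^\top x$ plus independent Gaussian noise.

**Theorem 4.** *Let $x\sim N(0,\Sigma)$, $L=\max_{w\in B_\star}\|w\|_\Sigma$, $0<r\le L$ and $\kappa=1+L^2/r^2$. Then*
$$n_{lin}(r)\le n_{opt}(r)\le\big(\kappa+n_{lin}(cr)\big)^{C\kappa}.$$

Consider any sequence of Gaussian problems with $L$ bounded. The optimal robust model can be learned at every fixed radius from a bounded number of labels if and only if the same is true in linear regression. The equivalence also holds with "polylogarithmic" or "polynomial" in place of "bounded".

### 5.3 The Role of the Feature Distribution

Some regularity of the features is necessary. If $x$ is uniform on $\{\pm1\}^d$ and the attack is $\ell_\infty$ with $r<1$, then $E_{opt}(r)=0$ for every noiseless label. Any finite ratio then requires at least $2^d$ labels.

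Knowledge of the feature distribution is necessary too.

**Theorem 5.** *Consider $\ell_\infty$ attacks with $L=1$ and fixed $0<r\le1/200$. Suppose that a single learner, not given the feature distribution, achieves ratio $10$ for every distribution of the form (1). Then it uses at least $d^{1-o(1)}$ examples as $d\to\infty$.*

By Theorem 3, $(\log d)^{O(1/r^2)}$ labels suffice once the feature distribution is known.

## 6 Concluding Remarks

For smoothly generated features, robustness alone makes nonparametric learning possible, at a label cost polynomial in the linear entropy. The worst-case exponent is of order $L^2/r^2$ for every norm of large Euclidean dimension. We have not tried to optimize the absolute constants.

**Possible Extensions.** The learners here search an exponentially large cover, and it is open when they can be made efficient. Theorem 5 uses a nonlinear generator, so it does not decide whether an unknown Gaussian covariance already causes such a gap.

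# Appendix

Write $w(T)=\mathbb E\sup_{u\in T}u^\top g$ and $\operatorname{rad}(T)=\sup_{u\in T}|u|$. We use the following classical facts (Vershynin, 2018; Figiel et al., 1977; O'Donnell, 2014; von Bahr and Esseen, 1965).

- **Sudakov.** $\log\mathcal N(T,\delta)\le Cw(T)^2/\delta^2$.
- **Chevet.** For a standard Gaussian matrix $Z$,
$$\mathbb E\sup_{u\in T,\,v\in T'}v^\top Zu\le C\big(w(T)\operatorname{rad}(T')+w(T')\operatorname{rad}(T)\big).$$
- **Dvoretzky–Milman.** If a norm $p$ satisfies $p\le L|\cdot|$, there are $a>0$ and a subspace of dimension at least $\lfloor c(\mathbb Ep(g)/L)^2\rfloor$ on which $a|\cdot|/2\le p\le a|\cdot|$.
- **Hypercontractivity.** A Gaussian polynomial $F$ of degree at most $k$ satisfies $\|F\|_6\le5^{k/2}\|F\|_2$.
- **von Bahr–Esseen.** Independent centred variables satisfy $\mathbb E|\sum_i Z_i|^{3/2}\le2\sum_i\mathbb E|Z_i|^{3/2}$.

## A Proof of Theorem 3 (Main Result) and Theorem 2

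### A.1 Proof of Theorem 3

**(A)** Apply Dvoretzky–Milman to the norm $u\mapsto\|J_zu\|$ on $(\ker J_z)^\perp$. Since $d_{\rm euc}\ge1$, this gives
$$w(T_z)^2=(\mathbb E\|J_zg\|)^2\le CL^2d_{\rm euc}.$$
By Sudakov, $h(L/\sqrt k)\le Ck\,d_{\rm euc}$. Now apply Theorem 2(A) with $\alpha=1/3$.

**(B)** By scaling, take $L=1$. We may assume $r\sqrt k\le1/10$, since otherwise the claim follows from $Q^*\ge1$. Let $m=d_{\rm euc}$ and $x=Az$, with $A$ as in Definition 3.

The polynomials of degree at most $k$ on $\mathbb R^m$ form a subspace of Gaussian $L^2$ of dimension $P=\binom{m+k}k$. Take $y=F(z)$, with $F$ in its unit sphere.

Let $\pi(x')$ be the minimizer of $u\mapsto\|x'-Au\|$ of least Euclidean norm. If $\|v\|\le r$, then $\|A(\pi(x+v)-z)\|\le2r$, so $|\pi(x+v)-z|\le4r$. The Hermite expansion gives $\mathbb E|\nabla^iF|^2\le k^i$, where $|\cdot|$ is the Frobenius norm. Taylor's formula, applied to the model $F\circ\pi$, yields
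$$\sqrt{E_{opt}(r)}\le\sum_{i\ge1}\frac{(4r\sqrt k)^i}{i!}\le7r\sqrt k .$$

Now draw $F$ uniformly from the sphere. Write $F=F_0+F_1$, where $F_0$ is its projection on the polynomials vanishing at the $n$ latent sample points. Since $\mathbb E\|F_1\|_2^2\le n/P\le1/8$, we have $\|F_0\|_2^2\ge1/2$ with probability at least $3/4$.

The reflection $F_1-F_0$ has the same law as $F$ and produces the same data. Any output is at distance at least $\|F_0\|_2$ from one of the two. Hence, for some fixed $F$, we have $E(\hat f,r)\ge1/2$ with probability at least $3/8>1/3$. Every achievable ratio is therefore at least $1/(98kr^2)$.

**(C)** Write $m=d_{\rm euc}$. For $m$ large and $k\le\sqrt m$,
$$(Ck^6m)^k\le m^{5k},\qquad\binom{m+k}k\ge(m/k)^k\ge m^{k/2}.$$
The estimate of $Q^*$ follows from (A) with $k=\lfloor\log n/(5\log m)\rfloor$ and from (B) with $k=\lceil2\log(8n)/\log m\rceil$. For $n^*$, use (A) with $k=\lceil(2800L/r)^2\rceil\le C\sqrt m$, and (B) with $k=\lfloor L^2/(2000r^2)\rfloor$. ∎

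### A.2 Proof of Theorem 2(A)

Put $\delta=L/\sqrt k$, $\rho=\sqrt{E_{opt}(r)}$, $\tau^2=\operatorname{Var}(y)$ and $\theta=1/(2400k)$.

**Step 1: A dictionary.** By Theorem 1, $\mathcal S$ has a $15\delta$-net $\{G^{(i)}\}\subseteq\mathcal S$ of size at most $e^{H_k}$. Let
$$\phi_i(x)=\mathbb E\big[G^{(i)}_{\le k}\,\big|\,x\big],$$
where the subscript denotes Hermite truncation. These functions have mean zero, and $\|\phi_i\|_6\le5^{k/2}L$. By (2), every $G\in\mathcal S$ which is a function of $x$ lies within $16\delta$ of some $\phi_i$.

Let $\mathcal D$ consist of $0$ and the functions $\phi_i/\|\phi_i\|_2$ with $\|\phi_i\|_2\ge\delta$. Every such $G$ lies within $17\delta$ of a multiple of an element of $\mathcal D$. Also, $\|\phi\|_6\le5^{k/2}\sqrt k$ on $\mathcal D$.

Set $a_\phi=\mathbb E[y\phi(x)]$. The least-squares error of $y$ on the span of $1$ and $\phi$ is $\tau^2-a_\phi^2$. Lemma 1 and (2), after taking the infimum over $f$, give
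$$\min_{\phi\in\mathcal D}\sqrt{\tau^2-a_\phi^2}\le(1+68\delta/r)\rho,\qquad\tau\le(1+4L/r)\rho.\tag{3}$$

**Step 2: Estimation.** For independent examples $(x,y)$ and $(x',y')$, the variable $(y-y')\phi(x)$ has mean $a_\phi$. By Hölder's inequality, its $L^{3/2}$ norm is at most $\sqrt{2k}\,5^{k/2}\tau$. By von Bahr–Esseen and Markov's inequality, the average of $C^k$ copies is within $\theta\tau$ of $a_\phi$ with probability at least $3/4$. The same holds for estimating $\mathbb Ey$.

Take medians of $C(H_k+\log(1/\alpha))$ independent averages. With probability at least $1-\alpha$, the resulting estimates satisfy
$$|\hat\mu-\mathbb Ey|\le\theta\tau,\qquad|\hat a_\phi-a_\phi|\le\theta\tau\quad\text{for all }\phi\in\mathcal D.$$

Let $\hat\phi$ maximize $|\hat a_\phi|$, and set $\psi=\hat\mu+\hat a_{\hat\phi}\hat\phi$. Since $|a_\phi|\le\tau$, we have $a_{\hat\phi}^2\ge\max_\phi a_\phi^2-4\theta\tau^2$. Consequently,
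$$\|y-\psi\|_2^2\le\min_\phi(\tau^2-a_\phi^2)+6\theta\tau^2.$$
As $\sqrt{6\theta}=1/(20\sqrt k)$, (3) gives
$$\|y-\psi\|_2\le(1.05+69\delta/r)\rho.\tag{4}$$

**Step 3: Making the estimate robust.** For a target $Y$, write
$$\mathcal R(f;Y)=\Big\|\sup_{\|v\|\le r}|f(x+v)-Y|\Big\|_2 .$$
This is $1$-Lipschitz in $Y\in L^2$. For each $\phi\in\mathcal D$, fix a model $f_\phi$ which minimizes $\mathcal R(\cdot\,;\phi)$ up to an additive error $\theta$. No labels are needed for this.

Output $\hat f=\hat\mu+\hat a_{\hat\phi}f_{\hat\phi}$. Since $|\hat a_{\hat\phi}|\le2\tau$, this model minimizes $\mathcal R(\cdot\,;\psi)$ up to $2\theta\tau$. By (3) and (4),
$$\mathcal R(\hat f;y)\le\rho+2\|y-\psi\|_2+2\theta\tau\le(3.11+140\delta/r)\rho.\qquad∎$$

### A.3 Proof of Theorem 2(B)

For a $\mathcal Y$-valued model $f$, let $f_t^+(x)$ and $f_t^-(x)$ be its supremum and infimum on the open ball of radius $t$ about $x$. Define
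$$\bar f^\pm=\frac1{\eta r}\int_{(1-\eta)r}^rf_t^\pm\,dt,\qquad\Lambda_f=\max\big(\bar f^+(x)-y,\ y-\bar f^-(x)\big)^2\in[0,4].$$
Then
$$E(f,(1-\eta)r)\le\mathbb E\Lambda_f\le E(f,r).\tag{5}$$

The inequality $f_t^+(x')\le f^+_{t+\|x-x'\|}(x)$ shows that $\bar f^+$ is $2/(\eta r)$-Lipschitz, and likewise for $\bar f^-$. After centring and multiplication by $\eta r/2$, the functions $\bar f^\pm\circ\Phi$ thus belong to $\mathcal S$.

Classify models by the nearest net points to these two functions, and by the means of $\bar f^\pm$ in intervals of length $\epsilon/32$. There are at most $(65e^{H_k}/\epsilon)^2$ classes. Within a class, each of $\bar f^\pm$ varies in $L^2$ by at most
$$60\delta/(\eta r)+\epsilon/32\le\epsilon/16.$$
Hence $\mathbb E\Lambda_f$ varies by at most $\epsilon/2$.

Choose one model from each class, and minimize the empirical mean of $\Lambda_f$ over these. By Hoeffding's inequality, all the empirical means are accurate to $\epsilon/4$ with probability at least $1-\alpha$. The claim follows from (5). ∎

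## B Proof of Theorem 1

We first record a standard property of Gaussian sketches.

**Lemma 2.** *Let $K\subseteq\mathbb R^D$ be compact, convex and symmetric, with $\operatorname{rad}(K)\le L$ and $\mathbb E\sup_{u\in K}(u^\top g)^2\le\ell^2$. Let $\Gamma$ be an $m\times D$ matrix of independent $N(0,1/m)$ entries, and let $q(u,v)=u^\top v-(\Gamma u)^\top\Gamma v$. For every fixed $v$,*
$$\mathbb E\sup_{u\in K}|q(u,u)|\le C\Big(\frac{L\ell}{\sqrt m}+\frac{\ell^2}m\Big),\qquad\Big\|\sup_{u\in K}|q(u,v)|\Big\|_2\le\frac{\sqrt2L+\ell}{\sqrt m}\,|v|.$$

*Proof.* Let $\Gamma'$ be an independent copy of $\Gamma$. Then $\Gamma_\pm=(\Gamma\pm\Gamma')/\sqrt2$ are also independent copies of $\Gamma$. By Jensen's inequality, the first quantity is at most
$$\mathbb E\sup_{u\in K}\big||\Gamma u|^2-|\Gamma'u|^2\big|\le2\,\mathbb E\sup_{u,u'\in K}(\Gamma_+u)^\top\Gamma_-u'.$$
Apply Chevet's inequality conditionally on $\Gamma_-$. The first bound follows because $\mathbb Ew(\Gamma_-K)\le\ell$ and, by Chevet again, $\mathbb E\operatorname{rad}(\Gamma_-K)\le C(L+\ell/\sqrt m)$.

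For the second bound, take $|v|=1$. The vector $\Gamma^\top\Gamma v-v$ has the law of
$$(|\Gamma v|^2-1)v+|\Gamma v|\,g_\perp/\sqrt m,$$
where $g_\perp$ is an independent standard Gaussian on $v^\perp$. The first term contributes at most $L\sqrt{2/m}$. By Jensen's inequality, the second contributes at most $\ell/\sqrt m$. ∎

Put $h=h(\delta)$, $N=k^3$ and $\ell^2=4L^2(1+h)$. Let $m=\lceil Ck^2(1+h)\rceil$, with $C$ large enough that the two bounds of Lemma 2 are at most $\delta^2$ and $\delta|v|$.

**Step 1: Rounding the gradients.** For each $z$, choose a $\delta$-net $A_z\subseteq T_z$ of size at most $e^h$. To do so measurably, enumerate the finite subsets of a countable dense subset of $B_\star$, and take the first one whose image under $J_z^\top$ qualifies. One exists because $T_z$ is compact and the covering balls are open.

Let $p_z(v)=\max_{u\in A_z}|u^\top v|$. Then $p_z\le L|\cdot|$, and the Gaussian maximal inequality gives $\mathbb Ep_z(g)^2\le\ell^2$.

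Fix $G\in\mathcal S$, with its function $s$. Rounding $\nabla G/s$ to $A_z$ where $s>0$ gives a decomposition
$$\nabla G=a+b,\qquad|a(z)^\top v|\le s(z)p_z(v)\ \text{ for all }v,\qquad\mathbb E|b|^2\le\delta^2.\tag{6}$$

**Step 2: Making $G$ affine in blocks.** Let $F=\sum_le^{-l/k}G_l$ be the Ornstein–Uhlenbeck smoothing of $G$. By (2), $\|G-F\|_2\le\delta$.

Write $z=N^{-1/2}(\xi_1+\dots+\xi_N)$, with independent $\xi_j\sim N(0,I_D)$, and regard $F$ and $G$ as functions of the blocks $\xi_j$. Call a function *block-affine* if it is affine in each block separately. Let $\tilde F$ be the orthogonal projection of $F$ on the block-affine functions.

Under this substitution, the coefficient tensor of $F_l$ splits into $N^l$ orthogonal pieces of equal norm, indexed by $(j_1,\dots,j_l)\in[N]^l$. The projection keeps those with distinct indices. It therefore discards at most a fraction $l^2/(2N)$ of $\|F_l\|_2^2$. Writing $\nabla_j$ for the gradient in block $j$, we obtain
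$$\sum_j\mathbb E|\nabla_j(F-\tilde F)|^2\le\sum_l\frac{l^2e^{-2l/k}}{2N}\,l\|G_l\|_2^2\le\frac{k^2L^2}N=\delta^2.\tag{7}$$
The Poincaré inequality now gives
$$\|G-\tilde F\|_2\le2\delta.\tag{8}$$

**Step 3: The block gradients.** The vector $\nabla_j\tilde F$ depends only on the other blocks, which we denote by $\xi_{-j}$. By Mehler's formula,
$$\mathbb E_{\xi_j}\nabla_jF=\frac{e^{-1/k}}{\sqrt N}\int\nabla G\,d\nu_j .$$
Here $\nu_j$ is the Gaussian measure with mean $e^{-1/k}N^{-1/2}\sum_{i\ne j}\xi_i$ and covariance $(1-e^{-2/k}+e^{-2/k}/N)I_D$. Its average over $\xi_{-j}$ is $N(0,I_D)$.

Define the following functions of $\xi_{-j}$:
$$U_j=\frac{e^{-1/k}}{\sqrt N}\int a\,d\nu_j,\qquad V_j=\nabla_j\tilde F-U_j,\qquad s_j=\Big(\frac1N\int s^2\,d\nu_j\Big)^{1/2}.$$
Let $K_j$ be the symmetric convex set with support function $v\mapsto(\int p_z(v)^2\,d\nu_j(z))^{1/2}$. It satisfies the hypotheses of Lemma 2. It depends on $\xi_{-j}$, but **not on $G$**.

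Note that
$$V_j=\mathbb E_{\xi_j}\nabla_j(\tilde F-F)+\frac{e^{-1/k}}{\sqrt N}\int b\,d\nu_j.$$
Thus (6), (7) and the Cauchy–Schwarz inequality give
$$U_j\in s_jK_j,\qquad\sum_j\mathbb Es_j^2\le1,\qquad\sum_j\mathbb E|V_j|^2\le4\delta^2.\tag{9}$$

**Step 4: Sketching.** Let $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ be independent matrices as in Lemma 2, with associated forms $q_j$. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent and uniform on $\{\pm1\}^m$. For a block-affine function $\Psi$, define its sketch
$$\mathsf S\Psi(\varepsilon)=\Psi(\Gamma_1^\top\varepsilon_1,\dots,\Gamma_N^\top\varepsilon_N).$$
We regard it as an element of $L^2(\{\pm1\}^{Nm})$ which depends on $\Gamma$.

An affine function $\beta+u^\top\xi_j$ has second moment $\beta^2+|u|^2$. After $\xi_j$ is replaced by $\Gamma_j^\top\varepsilon_j$, its second moment over $\varepsilon_j$ is $\beta^2+|\Gamma_ju|^2$. Replacing the blocks in order gives, **for every $\Gamma$ and every block-affine $\Psi$**,
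$$\|\Psi\|_2^2-\|\mathsf S\Psi\|_2^2=\sum_j\mathbb E_{\varepsilon,\xi}\;q_j\big(\nabla_j\Psi(\zeta_j),\nabla_j\Psi(\zeta_j)\big),\tag{10}$$
where
$$\zeta_j=(\Gamma_1^\top\varepsilon_1,\dots,\Gamma_{j-1}^\top\varepsilon_{j-1},\xi_{j+1},\dots,\xi_N).$$
When $\Gamma$ is random, each $\Gamma_i^\top\varepsilon_i$ is standard Gaussian. So $\zeta_j$ has the law of $\xi_{-j}$ and is independent of $\Gamma_j$.

Sketching maps the degree-$l$ part of $\Psi$ to the degree-$l$ Walsh part of $\mathsf S\Psi$, and preserves squared norms on average. By (2),
$$\mathbb E_\Gamma\|\mathsf S\tilde F\|_2^2\le L^2,\qquad\mathbb E_\Gamma\|(\mathsf S\tilde F)_{>k}\|_2^2\le\delta^2.\tag{11}$$
The part $(\mathsf S\tilde F)_{\le k}$ lies in a fixed space of dimension $P\le(1+Nm)^k$. Partition the ball of radius $2L$ in that space into at most $(9\sqrt k)^P$ cells of diameter at most $\delta$.

**Step 5: Pairing functions with similar sketches.** Suppose that $\mathcal P\subseteq\mathcal S$ is finite and $15\delta$-separated, with $|\mathcal P|\ge4(9\sqrt k)^P$.

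For each $\Gamma$, pair off members of $\mathcal P$ whose low-degree sketches fall in the same cell, following a fixed order. This defines an involution $\pi_\Gamma$ of $\mathcal P$ which fixes the unpaired members. At most one member per cell is unpaired. By (11), the expected fraction of members outside the ball is at most $1/4$.

Draw $G$ uniformly from $\mathcal P$, independently of $(\Gamma,\varepsilon,\xi)$, and put $G'=\pi_\Gamma(G)$. Then $\mathbb P(G\ne G')\ge1/2$, so
$$\mathbb E\|G-G'\|_2^2\ge112\,\delta^2.\tag{12}$$

Since $\pi_\Gamma$ is a bijection, **$G'$ is also uniform and independent of $(\Gamma,\varepsilon,\xi)$**. The pair $(G,G')$ is not independent of $\Gamma$, so each expectation below is reduced to terms involving only one of them. Primes denote objects built from $G'$. By (11) and the choice of cells,
$$\mathbb E\|\mathsf S(\tilde F-\tilde F')\|_2^2\le\delta^2+4\delta^2.$$

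**Step 6: The sketching error.** Apply (10) to $\Psi=\tilde F-\tilde F'$, with all objects of Step 3 evaluated at $\zeta_j$. Then
$$\nabla_j\Psi=(U_j-U_j')+(V_j-V_j'),\qquad U_j-U_j'\in(s_j+s_j')K_j.$$
The variables $G,\zeta_j,\Gamma_j$ are independent, and so are $G',\zeta_j,\Gamma_j$. We may therefore apply Lemma 2 conditionally, and then use (9). Expanding $q_j$ gives three terms.

The first is bounded by
$$\sum_j\mathbb E\,q_j(U_j-U_j',U_j-U_j')\le2\sum_j\mathbb E\Big[(s_j^2+s_j'^2)\sup_{u\in K_j}|q_j(u,u)|\Big]\le4\delta^2.$$

For the second, put $M_j(v)=\sup_{u\in K_j}|q_j(u,v)|$. Then $\sum_j\mathbb EM_j(V_j)^2\le4\delta^4$, and likewise for $V_j'$. By Cauchy–Schwarz,
$$2\sum_j\mathbb E\,q_j(U_j-U_j',V_j-V_j')\le2\sum_j\mathbb E\big[(s_j+s_j')(M_j(V_j)+M_j(V_j'))\big]\le16\delta^2.$$

For the third, $q_j(v,v)\le|v|^2$ gives
$$\sum_j\mathbb E\,q_j(V_j-V_j',V_j-V_j')\le16\delta^2.$$

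Altogether, $\mathbb E\|\tilde F-\tilde F'\|_2^2\le(5+4+16+16)\delta^2=41\delta^2$. By (8),
$$\mathbb E\|G-G'\|_2^2\le(\sqrt{41}+4)^2\delta^2<109\,\delta^2,$$
which contradicts (12). Every $15\delta$-separated subset of $\mathcal S$ therefore has log-cardinality at most
$$\log4+(1+Nm)^k\log(9\sqrt k)\le\big(Ck^5(1+h)\big)^k.\qquad∎$$

## C Other Proofs

### C.1 Proof of Lemma 1

We average the upper envelope of $f$ over radii, as in the usual coarea argument. With $f_t^+$ as in Section A.3, set
$$\bar f=\frac2r\int_0^{r/2}f_t^+\,dt,\qquad\lambda=\sup_{\|v\|\le r}|f(x+v)-y|.$$
Then $|\bar f(x)-y|\le\lambda$ and $\|\lambda\|_2=\rho$.

Let $o_t(x)=f_t^+(x)-f_t^-(x)$ and $\Delta=\|x-x'\|$. Use $f_t^+(x')\le f_{t+\Delta}^+(x)$ and shift the integral, then exchange $x$ and $x'$. This gives
$$|\bar f(x')-\bar f(x)|\le\frac{2\Delta}r\,o_{r/2+2\Delta}(x)\tag{13}$$
whenever the right side is finite.

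Since $o_r(x)\le2\lambda$, the oscillation $o_r(\Phi(z))$ is finite on a dense set of $z$. So $f$ is bounded on the ball of radius $0.9r$ about every point $\Phi(z)$. By (13), $\bar f\circ\Phi$ is locally Lipschitz, and for almost every $z$,
$$|u^\top\nabla(\bar f\circ\Phi)(z)|\le\frac2r\,o_r(\Phi(z))\,\|J_zu\|\quad\text{for all }u.$$
The map $u\mapsto\|J_zu\|$ is the support function of $T_z$. The gradient therefore lies in $(2/r)\,o_r(\Phi(z))\,T_z$, and this multiplier has $L^2$ norm at most $4\rho/r$.

Take $\mu=\mathbb E\bar f(x)$ and $G=r(\bar f\circ\Phi-\mu)/(4\rho)$. If $\rho=0$, then $\bar f\circ\Phi$ is constant and we take $G=0$. ∎

### C.2 Proof of Theorem 4

The first inequality holds by definition. For the second, fix $t>0$ and take a maximal $13t$-separated subset of $B_\star$ in the norm $\|\cdot\|_\Sigma$. It has at least $e^{h(13t)}$ elements.

Draw $w_0$ uniformly from this set, and let $y$ be $w_0^\top x$ plus independent $N(0,t^2)$ noise. The linear model $w_0$ shows that $E_{opt}(t)\le4t^2$. Ratio $10$ then forces
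$$\|\hat f(x)-w_0^\top x\|_2\le\sqrt{39}\,t<13t/2,$$
which identifies $w_0$.

Each example carries at most $\frac12\log(1+L^2/t^2)$ nats of information about $w_0$. Fano's inequality gives
$$h(13t)\le2+n_{lin}(t)\log(1+L^2/t^2).$$
Now apply Theorem 2(A) with $k=\lceil(2800L/r)^2\rceil$. Since $r\le L$, we have $L/\sqrt k\ge r/2801$. Taking $13t=r/2801$ proves the claim. ∎

### C.3 Proof of Theorem 5

Let $m$ be the largest integer with $2(1+4\sqrt m/r)^m\le d$. Then $\log d=(1+o(1))\frac m2\log m$. Take an $r$-net $\theta_1,\dots,\theta_M$ of the ball of radius $2\sqrt m$ in $\mathbb R^m$, with $2M\le d$, and put $\theta_{-i}=-\theta_i$.

Define the $1$-Lipschitz features
$$x_i=(1-|z-\theta_i|)_+,\qquad i=\pm1,\dots,\pm M.$$
Pad them with zeros to length $d$, and apply a uniformly random permutation which is hidden from the learner. Let $y$ be the first coordinate of $z$.

**The optimal risk is small.** Knowing the permutation, one can find the index $i$ of the largest perturbed feature and output the first coordinate of $\theta_i$. If $|z|\le2\sqrt m$, that index has $x_i\ge1-3r$, so the error is at most $3r$. Otherwise the error is at most $2|z|$. Hence $E_{opt}(r)\le10r^2$ for large $d$.

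**A successful learner predicts the sign.** An output of ratio $10$ has mean squared error at most $100r^2\le1/400$. On a fresh example it satisfies
$$\mathbb P(\hat f(x)y\le0)\le\mathbb P(|y|\le1/5)+25/400\le0.223.$$
Averaging over the sample and the permutation, $\mathbb P(\hat f(x)y>0)\ge\frac23\cdot0.777>0.51$.

**The sign is hidden.** Call the fresh latent point $z$ *isolated* if both $z$ and $-z$ are at distance at least $2$ from every latent training point. In that case, swap the features $i$ and $-i$ whenever one of them is nonzero at $z$. This exchanges the feature vectors of $z$ and $-z$, and fixes all training vectors.

Since the permutation is uniform, $\hat f(x)$ has the same law at $z$ and at $-z$, whereas the labels are opposite. Any ball of radius $2$ has Gaussian measure at most $(4e/m)^{m/2}$. Therefore
$$\mathbb P(\hat f(x)y>0)\le\tfrac12+2n\,(4e/m)^{m/2}.$$
Comparing the two bounds gives $n\ge c\,(m/(4e))^{m/2}=d^{1-o(1)}$. ∎
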